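\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\opnorm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}

\begin{document}

\title[Isotropic Material Design by completing the square]{The Isotropic
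Material Design problems with $L^p$ cost solved by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The subject of this paper is the stiffest isotropic elastic body whose bulk
and shear moduli obey one of two $L^p$ cost conditions, $1<p<\infty$.
Bo{\l}botowski, Czarnecki and Lewi\'nski reduced each of the two design
problems to a system of non-linear elasticity and expressed the optimal
moduli by its stress field. We give one short proof for both costs. It rests
on a pointwise identity linking the moduli, the stress and the strain. The
Hahn--Banach theorem supplies the stress. The identity then yields the
duality, the constitutive laws, the set of all optimal designs and the
uniqueness statements. A misplaced constant in the original power law is
corrected.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{On the Isotropic Material Design methods with $L^p$ cost}

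In the Isotropic Material Design (IMD) method of Czarnecki \cite{Cz} one
distributes the bulk modulus $k\ge0$ and the shear modulus $\mu\ge0$ over a
domain $\Omega\subset\R^d$, $d\in\{2,3\}$, so as to minimize the compliance
under a given load. Bo{\l}botowski, Czarnecki and Lewi\'nski \cite{BCL}
introduced two variants of the method, defined for $1<p<\infty$ and
$\Lambda>0$ by the cost conditions
\[
 \text{vp-IMD:}\ \int_\Omega\big[(dk)^p+\beta^2(2\mu)^p\big]dx\le\Lambda^p,
 \qquad
 \text{sp-IMD:}\ \int_\Omega\big[dk+2\beta^2\mu\big]^pdx\le\Lambda^p,
\]
where $\beta=(\frac12d(d+1)-1)^{1/2}$. Their main result says that each
variant is equivalent to a solvable system of non-linear elasticity. The
system characterizes the solutions of a stress-based problem and of its
displacement-based dual, and its stress gives the optimal moduli in closed
form. This result, \cite[Theorems 5.1, 5.2]{BCL}, is Theorem~\ref{thm:main}
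below. We include in it the supporting statements
\cite[Theorems 3.2, 3.3, Corollaries 4.2, 4.3]{BCL}. One constant in the
vp-IMD law has to be changed for the result to be true, see
Section~\ref{ssec:beta}.

\subsection{On the known arguments}

The proof in \cite{BCL} has three separate parts. Optimal designs are shown
to exist by weak compactness and lower semi-continuity. The moduli are
eliminated by two integral minimization lemmas, one for each cost. Finally,
the stress-based problems are dualized by the Fenchel--Rockafellar theorem
and by Rockafellar's theorem on integral functionals.

A shorter route is known for a single scalar coefficient with an $L^p$ bound,
see Buttazzo, Oudet and Velichkov \cite[Proposition 3.1]{BOV} and, for
potentials, Brasco and Buttazzo \cite[Proposition 3.1]{BB}. One minimizes an
auxiliary energy of the state, reads the coefficient off the Euler--Lagrange
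equation, and verifies optimality by H\"older's inequality. That scheme suits
vp-IMD. In sp-IMD, however, the auxiliary energy is not differentiable and
the strain at a point does not determine the moduli there. General convex
costs of a scalar conductivity are treated by convex duality in \cite{BGL}.

\subsection{One identity for both the design and the duality}

We keep the moduli, the stress and the strain as three independent variables
and write down one pointwise identity, \eqref{eq:id}, whose right-hand side
is non-negative. With the moduli chosen according to the stress, it measures
the duality gap. With the strain frozen at the optimal one, it bounds the
excess compliance of an arbitrary design from below. A single study of when
it vanishes therefore gives the non-linear law, the formulae for the moduli
and Hooke's law in the optimal body, for both costs.

The ingredients are classical. Completing the square between a stress and a
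strain goes back to Prager and Synge \cite{PS}. The square is the error in
constitutive relation \cite{LL}, which is also used to identify elastic
moduli \cite{BC}. Testing all designs against one optimal state is the idea
used in \cite{BB,BOV}. Obtaining a solution of least norm as a Hahn--Banach
extension is a textbook device \cite[Chapter 5]{Lu}, applied to stress fields
by Segev \cite{Se}. The contribution of this paper is the way they are
combined.

\subsection{Conventions and notation}

Let $E_s^2$ be the space of symmetric $d\times d$ tensors, with the Euclidean
product and norm $|\cdot|$. For $\bt\in E_s^2$ we put
\[
 \bt_1=\Tr\bt:=\frac{\tr\bt}{\sqrt d},\qquad
 \bt_2=\dev\bt:=\bt-\frac{\tr\bt}{d}\,\mathbf I,
\]
so that $\bt\cdot\be=\sum_i\bt_i\cdot\be_i$. The index $i$ runs over
$\{1,2\}$, and $\beta_1=1$, $\beta_2=\beta$. The moduli are written as
$\ba=(a_1,a_2)=(dk,2\mu)\in\R_+^2$. The Hooke tensor $\bC_\ba$ and the
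doubled complementary energy are
\[
 (\bC_\ba\be)_i=a_i\be_i,\qquad W(\ba,\bt)=\sum_i\frac{|\bt_i|^2}{a_i}.
\]
Throughout, $0/0=0$ and $t/0=+\infty$ for $t>0$. We set
$\mathcal N(z)=\{z/|z|\}$ for $z\ne0$, and $\mathcal N(0)$ is the closed unit
ball. A prime denotes the H\"older conjugate exponent. We fix
$r=\frac{2p}{p+1}$ and record that
\begin{equation}\label{eq:exp}
 r'=2p',\qquad \frac2r=1+\frac1p,\qquad \frac1r=\frac1p+\frac1{r'},\qquad
 (2-r)p=r,\qquad (r'-2)p=r'.
\end{equation}

\section{An auxiliary pointwise result}

The two variants differ only in the following data: the unit cost $c$, the
stress and strain integrands $G$ and $H$, and the effective stresses
$s_i=s_i(\bt)$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c@{\qquad}c@{\qquad}c}
\toprule
 & \text{vp-IMD} & \text{sp-IMD}\\
\midrule
 c(\ba) & a_1^p+\beta^2a_2^p & (a_1+\beta^2a_2)^p\\
 G(\bt) & |\bt_1|^r+\beta^{2-r}|\bt_2|^r & (|\bt_1|+\beta|\bt_2|)^r\\
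 H(\be) & |\be_1|^{r'}+\beta^{2-r'}|\be_2|^{r'}
        & \big(\max\{|\be_1|,|\be_2|/\beta\}\big)^{r'}\\
 s_i    & |\bt_i|/\beta_i & |\bt_1|+\beta|\bt_2|\\
\bottomrule
\end{array}
\]
To a stress $\bt$ we assign the moduli $\bA(\bt)$ and the set of strains
$\Law(\bt)$:
\begin{equation}\label{eq:AL}
 A_i(\bt)=\frac{|\bt_i|}{\beta_is_i^{r-1}},\qquad
 \Law(\bt)=\big\{\be\in E_s^2\ \big|\
 \be_i\in\beta_is_i^{r-1}\mathcal N(\bt_i),\ i=1,2\big\}.
\end{equation}
This set always contains the tensor $\be^\circ(\bt)$ with components
$\beta_is_i^{r-1}\bt_i/|\bt_i|$. Finally, let
\[
 R(\ba,\be)=\frac1p\,c(\ba)+\frac1{p'}\,H(\be)-\sum_ia_i|\be_i|^2 .
\]

\begin{lemma}\label{lem}
In either variant, let $\ba\in\R_+^2$ and $\bt,\be\in E_s^2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\ba=\bA(\bt)$ and $\be\in\Law(\bt)$, then
 $W(\ba,\bt)=\bt\cdot\be=c(\ba)=H(\be)=G(\bt)$.
\item We always have $R(\ba,\be)\ge0$ and
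\begin{equation}\label{eq:id}
 W(\ba,\bt)+\frac1p\,c(\ba)+\frac1{p'}\,H(\be)-2\,\bt\cdot\be
 =W(\ba,\bt-\bC_\ba\be)+R(\ba,\be).
\end{equation}
\item The two sides of \eqref{eq:id} vanish if and only if $\ba=\bA(\bt)$ and
 $\be\in\Law(\bt)$. In that case $\bt=\bC_\ba\be$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta_i=|\be_i|/\beta_i$. In the sp variant put also $t=a_1+\beta^2a_2$
and $m=\max_i\eta_i$.

(a) Each of $W(\ba,\bt)$, $\bt\cdot\be$ and $G(\bt)$ equals
$\sum_i\beta_is_i^{r-1}|\bt_i|$. Moreover, the pair $(s_i^{2-r},s_i^{r-1})$
equals $(a_i,\eta_i)$ in the vp variant and $(t,m)$ in the sp variant. Since
$(2-r)p=(r-1)r'=r$, we get $c(\ba)=H(\be)=G(\bt)$.

(b) Expanding $|\bt_i-a_i\be_i|^2/a_i$ gives \eqref{eq:id}; both sides are
$+\infty$ if $a_i=0$ and $\bt_i\ne0$ for some $i$. For $x,y\ge0$, Young's
inequality says that $Y(x,y):=x^p/p+y^{2p'}/p'-xy^2$ is non-negative and
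vanishes only for $x=y^{r'-2}$. The sign of $R$ is now seen from
\begin{equation}\label{eq:R}
 R=\sum_i\beta_i^2\,Y(a_i,\eta_i)\quad\text{(vp)},\qquad
 R=Y(t,m)+\sum_i\beta_i^2a_i\,(m^2-\eta_i^2)\quad\text{(sp)}.
\end{equation}

(c) The ``if'' part follows from (a). Suppose that the right-hand side of
\eqref{eq:id} is zero. Then $\bt=\bC_\ba\be$, and every term in \eqref{eq:R}
vanishes. Fix $i$, and in the vp variant write $(t,m)$ for $(a_i,\eta_i)$. In
both variants we obtain
\[
 t=m^{r'-2},\qquad |\bt_i|=\beta_ia_im,\qquad s_i=tm.
\]
(In the sp variant the last equality is the sum of
$\beta_j|\bt_j|=\beta_j^2a_jm$ over $j=1,2$.) Hence $s_i=m^{r'-1}$, that is
$m=s_i^{r-1}$. If $m=0$, then $s_i$, $a_i$, $\bt_i$, $\be_i$ all vanish, in
agreement with \eqref{eq:AL}. If $m>0$, the middle equality gives
$a_i=A_i(\bt)$. Then $\be_i=\bt_i/a_i=\beta_im\,\bt_i/|\bt_i|$ when
$\bt_i\ne0$, while $|\be_i|\le\beta_im$ in any case. Thus $\be\in\Law(\bt)$.
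\end{proof}

\section{The design problem and its reformulations}

\subsection{The elastic body}

Let $\Omega$ be a bounded connected open set with Lipschitz boundary, clamped
on a set $\Gamma_0\subset\partial\Omega$ of positive surface measure. The load
$f$ is any continuous linear functional on $W^{1,r'}(\Omega;\R^d)$. With
$\beps(\bv)$ the symmetric gradient, the admissible displacements and
stresses are
\begin{align*}
 \bV&=\big\{\bv\in W^{1,r'}(\Omega;\R^d)\ \big|\ \bv=0\text{ on }\Gamma_0\big\},\\
 \Sigma_f&=\Big\{\bt\in L^r(\Omega;E_s^2)\ \Big|\
 \int_\Omega\bt\cdot\beps(\bv)\,dx=f(\bv)\ \ \forall\,\bv\in\bV\Big\}.
\end{align*}

Like \cite{BCL}, we rely on Korn's inequality. For $1<q<\infty$ there is a
constant $K$ such that every $\bv\in W^{1,q}(\Omega;\R^d)$ satisfies
$\|\bv-\bw\|_{W^{1,q}}\le K\|\beps(\bv)\|_{L^q}$ for some infinitesimal rigid
motion $\bw$, see \cite{DM,LG}. We use its standard consequence
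\begin{equation}\label{eq:Korn}
 \|\bv\|_{W^{1,r'}}\le K'\,\|\beps(\bv)\|_{L^{r'}}\qquad\forall\,\bv\in\bV.
\end{equation}
Indeed, for $\bv\in\bV$ the trace theorem bounds $\|\bw\|_{L^{r'}(\Gamma_0)}$
by a multiple of $\|\beps(\bv)\|_{L^{r'}}$. The former is a norm on the
finite-dimensional space of rigid motions, since the zeros of a non-zero
rigid motion lie in an affine subspace of dimension $d-2$.

\subsection{The four problems}

The compliance of a design is
\[
 \Comp(\ba)=\inf_{\bt\in\Sigma_f}\int_\Omega W(\ba,\bt)\,dx ,
\]
and the vp-IMD or sp-IMD problem, according to the choice of $c$, reads
\begin{equation}\label{eq:design}
 \hat\Comp=\min_{\ba\in M}\Comp(\ba),\qquad
 M=\Big\{\ba\in L^p(\Omega;\R_+^2)\ \Big|\
 \int_\Omega c(\ba)\,dx\le\Lambda^p\Big\}.
\end{equation}
The stress-based and the displacement-based problems are
\begin{alignat}{2}
 &\min_{\bt\in\Sigma_f}\Phi(\bt),\qquad
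 &&\Phi(\bt)=\frac1r\int_\Omega G(\bt)\,dx,\label{eq:P}\\
 &\max_{\bv\in\bV}\Psi(\bv),\qquad
 &&\Psi(\bv)=f(\bv)-\frac1{r'}\int_\Omega H(\beps(\bv))\,dx.\label{eq:D}
\end{alignat}
The system of non-linear elasticity is
\begin{equation}\label{eq:sys}
 \hat\bt\in\Sigma_f,\qquad\hat\bv\in\bV,\qquad
 \beps(\hat\bv)\in\Law(\hat\bt)\quad\text{a.e. in }\Omega.
\end{equation}
In the vp variant the relation $\be\in\Law(\bt)$ is the one-to-one power law
\begin{equation}\label{eq:power}
 \Tr\be=|\Tr\bt|^{r-2}\,\Tr\bt,\qquad
 \dev\be=\big(\tfrac1\beta|\dev\bt|\big)^{r-2}\dev\bt .
\end{equation}
In the sp variant, with $s=|\Tr\bt|+\beta|\dev\bt|$, it is the pair of
inclusions
\[
 \Tr\be\in s^{r-1}\mathcal N(\Tr\bt),\qquad
 \dev\be\in\beta s^{r-1}\mathcal N(\dev\bt).
\]

\section{Optimal designs via non-linear elasticity}

\begin{theorem}\label{thm:main}
Let $1<p<\infty$. The following statements hold in both variants.
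\begin{enumerate}[label=\textup{(\roman*)}]
\item The system \eqref{eq:sys} has a solution. A pair $(\hat\bt,\hat\bv)$
solves it if and only if $\hat\bt$ solves \eqref{eq:P} and $\hat\bv$ solves
\eqref{eq:D}. These two problems have the same finite value $Z$.
\item Suppose that $f$ does not vanish identically on $\bV$. Then $Z>0$ and
$\hat\Comp=(rZ)^{2/r}/\Lambda$. The solutions of \eqref{eq:design} are
exactly the fields
\[
 \hat\ba=(d\hat k,2\hat\mu)=\lambda\,\bA(\hat\bt),\qquad
 \lambda=\frac{\Lambda}{(rZ)^{1/p}},
\]
where $\hat\bt$ solves \eqref{eq:P}.
\item Under the same assumption, let $(\hat\bt,\hat\bv)$ solve
\eqref{eq:sys}. Then $\hat\bs=\hat\bt$ and $\hat\bu=\hat\bv/\lambda$ are the
stress and the displacement in the optimal body $\lambda\bA(\hat\bt)$:
\[
 \Tr\hat\bs=d\hat k\,\Tr\beps(\hat\bu),\qquad
 \dev\hat\bs=2\hat\mu\,\dev\beps(\hat\bu)\qquad\text{a.e. in }\Omega.
\]
\end{enumerate}
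In the vp variant $\hat\bt$ and $\hat\bv$ are unique, and so is the design in
\textup{(ii)}.
\end{theorem}

If $f$ vanishes on $\bV$, every design has zero compliance and $\lambda$ is
undefined. Otherwise, with $\hat s=|\Tr\hat\bt|+\beta|\dev\hat\bt|$, the
moduli in (ii) are
\begin{alignat*}{3}
 &\text{vp-IMD:}\qquad
 &d\hat k&=\lambda\,|\Tr\hat\bt|^{\frac2{p+1}},\qquad
 &2\hat\mu&=\lambda\,\big|\tfrac1\beta\dev\hat\bt\big|^{\frac2{p+1}},\\
 &\text{sp-IMD:}\qquad
 &d\hat k&=\lambda\,\hat s^{-\frac{p-1}{p+1}}\,|\Tr\hat\bt|,\qquad
 &2\hat\mu&=\lambda\,\hat s^{-\frac{p-1}{p+1}}\,\big|\tfrac1\beta\dev\hat\bt\big|.
\end{alignat*}

\begin{proof}
\emph{Step 1: the identity with $\ba=\bA(\bt)$.} For this choice,
Lemma~\ref{lem} and \eqref{eq:exp} give
\begin{equation}\label{eq:Young}
 \frac1r\,G(\bt)+\frac1{r'}\,H(\be)\ge\bt\cdot\be,
\end{equation}
with equality exactly when $\be\in\Law(\bt)$. By integration,
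$\Phi(\bt)\ge\Psi(\bv)$ on $\Sigma_f\times\bV$, with equality exactly at the
solutions of \eqref{eq:sys}. All of (i) therefore follows once we find one
admissible pair with $\Phi\le\Psi$.

\smallskip
\emph{Step 2: such a pair exists.} Since $H^{1/r'}$ is a norm on $E_s^2$, we
may equip $L^{r'}(\Omega;E_s^2)$ with the equivalent norm
$\|\be\|_H=(\int_\Omega H(\be)\,dx)^{1/r'}$. By \eqref{eq:Korn}, the subspace
$\beps(\bV)$ is closed, hence reflexive, and $\beps(\bv)\mapsto f(\bv)$ is a
well-defined bounded functional on it. Its norm $\kappa$ is thus attained:
$f(\bv_0)=\kappa$ and $\|\beps(\bv_0)\|_H=1$ for some $\bv_0\in\bV$. By the
Hahn--Banach theorem the functional extends to $L^{r'}$ with the same norm.
As $(L^{r'})^*=L^r$, the extension is a field $\hat\bt\in\Sigma_f$ with
\[
 \int_\Omega\hat\bt\cdot\be\,dx\le\kappa\,\|\be\|_H
 \qquad\forall\,\be\in L^{r'}(\Omega;E_s^2).
\]
Put $S=\int_\Omega G(\hat\bt)\,dx$ and take $\be=\be^\circ(\hat\bt)$. By
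Lemma~\ref{lem}(a) this field lies in $L^{r'}$ and the inequality becomes
$S\le\kappa S^{1/r'}$. Hence $S\le\kappa^r$, and
$\hat\bv=\kappa^{r-1}\bv_0$ satisfies
\[
 \Psi(\hat\bv)=\kappa^r-\frac{\kappa^r}{r'}=\frac{\kappa^r}{r}\ge\Phi(\hat\bt).
\]
This proves (i). In the vp variant, (i) ties every minimizer of $\Phi$ to the
strain of every maximizer of $\Psi$ by the one-to-one law \eqref{eq:power}.
So $\hat\bt$ and $\beps(\hat\bv)$ are unique, and by \eqref{eq:Korn} so is
$\hat\bv$.

\smallskip
\emph{Step 3: the identity with $\be=\beps(\hat\bv)$.} Let
$(\hat\bt,\hat\bv)$ be any solution of \eqref{eq:sys}, and put
$\hat\be=\beps(\hat\bv)$ and $S=rZ=\int_\Omega G(\hat\bt)\,dx$. Here $S>0$,
because $f\ne0$ on $\bV$ forces $\hat\bt\ne0$. Lemma~\ref{lem}(c) gives
$\hat\bt=\bC_{\bA(\hat\bt)}\hat\be$, which is the Hooke law in (iii). By
Lemma~\ref{lem}(a), the design $\hat\ba=\lambda\bA(\hat\bt)$ satisfies
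\[
 \int_\Omega c(\hat\ba)\,dx=\lambda^pS=\Lambda^p,\qquad
 \Comp(\hat\ba)\le\int_\Omega W(\hat\ba,\hat\bt)\,dx=\frac S\lambda .
\]

Now take any $\ba\in M$ and $\bt\in\Sigma_f$. Put $\bb=\ba/\lambda$ and
$\bs=\bC_\bb\hat\be$; the latter belongs to $L^r$ by \eqref{eq:exp}. We have
$\int_\Omega c(\bb)\,dx\le S$ and, again by Lemma~\ref{lem}(a),
\[
 \int_\Omega\bt\cdot\hat\be\,dx=f(\hat\bv)
 =\int_\Omega\hat\bt\cdot\hat\be\,dx=\int_\Omega H(\hat\be)\,dx=S.
\]
Integrating \eqref{eq:id} at $(\bb,\bt,\hat\be)$ therefore gives
\begin{equation}\label{eq:excess}
 \lambda\int_\Omega W(\ba,\bt)\,dx-S\ \ge\
 \int_\Omega W(\bb,\bt-\bs)\,dx+\int_\Omega R(\bb,\hat\be)\,dx\ \ge\ 0 .
\end{equation}
Thus $\Comp(\ba)\ge S/\lambda$. So $\hat\ba$ is optimal and
$\hat\Comp=S/\lambda=S^{2/r}/\Lambda$.

Conversely, let $\ba$ be optimal. Then the left-hand side of
\eqref{eq:excess} tends to zero along a sequence of stresses
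$\bt^n\in\Sigma_f$. Hence $R(\bb,\hat\be)=0$ a.e., and for each $\bv\in\bV$
the Cauchy--Schwarz inequality gives
\begin{align*}
 \Big|f(\bv)-\int_\Omega\bs\cdot\beps(\bv)\,dx\Big|^2
 &=\Big|\int_\Omega(\bt^n-\bs)\cdot\beps(\bv)\,dx\Big|^2\\
 &\le\int_\Omega W(\bb,\bt^n-\bs)\,dx
     \int_\Omega\bC_\bb\beps(\bv)\cdot\beps(\bv)\,dx\ \longrightarrow\ 0 .
\end{align*}
The last integral is finite because $\bb\in L^p$ and
$|\beps(\bv)|^2\in L^{p'}$. So $\bs\in\Sigma_f$. The right-hand side of
\eqref{eq:id} vanishes a.e. at $(\bb,\bs,\hat\be)$, and Lemma~\ref{lem}(c)
yields $\ba=\lambda\bA(\bs)$ and $\hat\be\in\Law(\bs)$. By (i), $\bs$ solves
\eqref{eq:P}. This completes (ii), and in the vp variant the uniqueness of
the stress implies that of the design.
\end{proof}

\section{Concluding remarks}

\subsection{The constant in the power law}\label{ssec:beta}

In \cite[Corollary 4.2 and system (5.1)]{BCL} the deviatoric law is printed
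as $\dev\be=(\beta|\dev\bt|)^{r-2}\dev\bt$, and the dual integrand carries
the weight $\beta^{r'-2}$. In both places $\beta$ must be replaced by
$1/\beta$, as in \eqref{eq:power} and in our $H$. Indeed, the printed law and
the printed moduli give
\[
 2\hat\mu\,\dev\beps(\hat\bu)=\beta^{2r-4}\dev\hat\bt ,
\]
which contradicts the asserted Hooke law wherever $\dev\hat\bt\ne0$. The
stress-based problem, the formulae for the moduli and for $\hat\Comp$, and
the sp variant are as in \cite{BCL}. Our proof uses only $\beta>0$. Applied
with $1/\beta$, it shows that the printed system is uniquely solvable as
well, although it corresponds to a different cost.

\subsection{What the proof dispenses with}

Apart from Korn's inequality, the proof uses the Hahn--Banach theorem, the
duality of Lebesgue spaces and elementary inequalities. It does not need the
displacement-based formula for $\Comp$, lower semi-continuity, compactness of
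$M$, the two integral minimization lemmas, any theorem on convex conjugates,
or strict convexity of the functionals. The three existence arguments of
\cite{BCL}, for the design, the stress and the displacement, are replaced by
Step~2.

Korn's inequality cannot be avoided, because the theorem implies it. If
$\Sigma_f\ne\emptyset$ for every $f$, then the set
$\{\bv\in\bV\mid\|\beps(\bv)\|_{L^{r'}}\le1\}$ is weakly bounded, hence
bounded, and this is \eqref{eq:Korn}.

\subsection{Duality for an arbitrary norm}

As an intermediate tool, \cite[Theorem 4.1]{BCL} establishes statement (i)
for any $r\in(1,\infty)$, with $G=\opnorm{\cdot}^r$ and
$H=\opnorm{\cdot}_*^{r'}$ for any pair of dual norms on $E_s^2$. There
$\Law(\bt)$ means the set of $\be$ giving equality in \eqref{eq:Young}. We did
not need this generality, but Steps 1 and 2 cover it. Inequality
\eqref{eq:Young} is then immediate from Young's inequality, and only the test
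field in Step~2 changes. Fix $\theta\in(0,1)$ and a dense sequence
$(\boldsymbol\xi^n)$ in the unit sphere of $\opnorm{\cdot}_*$. Take
$\be(x)=\opnorm{\hat\bt(x)}^{r-1}\boldsymbol\xi^{n(x)}$, where $n(x)$ is the
first index with
$\hat\bt(x)\cdot\boldsymbol\xi^n\ge\theta\opnorm{\hat\bt(x)}$. This field is
measurable and gives $\theta S\le\kappa S^{1/r'}$. Letting $\theta\to1$, we
conclude as before.

\begin{thebibliography}{99}

\bibitem{BCL} K.~Bo{\l}botowski, S.~Czarnecki, T.~Lewi\'nski,
The Isotropic Material Design methods with the cost expressed by the
$L^p$-norm, arXiv:2502.03161, version of February 2025.

\bibitem{BC} M.~Bonnet, A.~Constantinescu, Inverse problems in elasticity,
\emph{Inverse Problems} 21 (2005), R1--R50.

\bibitem{BB} L.~Brasco, G.~Buttazzo, Improved energy bounds for Schr\"odinger
operators, \emph{Calc. Var. Partial Differential Equations} 53 (2015);
arXiv:1402.5865.

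\bibitem{BGL} G.~Buttazzo, M.~S.~Gelli, D.~Lu\v{c}i\'c, Mass optimization
problem with convex cost, \emph{SIAM J. Math. Anal.} 55 (2023);
arXiv:2204.05416.

\bibitem{BOV} G.~Buttazzo, E.~Oudet, B.~Velichkov, A free boundary problem
arising in PDE optimization, \emph{Calc. Var. Partial Differential Equations}
54 (2015); arXiv:1506.00141.

\bibitem{Cz} S.~Czarnecki, Isotropic material design,
\emph{Comput. Methods Sci. Technol.} 21 (2015), 49--64.

\bibitem{DM} R.~G.~Dur\'an, M.~A.~Muschietti, The Korn inequality for Jones
domains, \emph{Electron. J. Differential Equations} 2004, no.~127, 1--10.

\bibitem{LL} P.~Ladev\`eze, D.~Leguillon, Error estimate procedure in the
finite element method and applications, \emph{SIAM J. Numer. Anal.} 20
(1983), 485--509.

\bibitem{LG} F.~L\'opez-Garc\'ia, Weighted Korn inequalities on John domains,
\emph{Studia Math.} 241 (2018).

\bibitem{Lu} D.~G.~Luenberger, \emph{Optimization by Vector Space Methods},
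Wiley, New York, 1969.

\bibitem{PS} W.~Prager, J.~L.~Synge, Approximations in elasticity based on
the concept of function space, \emph{Quart. Appl. Math.} 5 (1947), 241--269.

\bibitem{Se} R.~Segev, Generalized stress concentration factors for
equilibrated forces and stresses, \emph{J. Elasticity} 81 (2005), 293--315.

\end{thebibliography}

\end{document}
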